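# Testing Effect-Invariance under Unlogged Adaptive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that uses only an effect-invariant (e-invariant) set of covariates can be transferred to new environments. Such sets have to be found by testing, and the tests proposed for this purpose require that treatment assignment does not react to earlier data. We determine the cost of removing this requirement. Suppose that the candidate set takes $K$ values. A fixed violation of e-invariance can be detected from polynomially fewer than $K$ observations if the policies are adaptive but logged, and also if they are unknown but fixed. We prove that this fails when they are both adaptive and unknown. Detecting a violation of size $\varepsilon$ then takes
$$\Theta\Big(\frac{K}{\varepsilon\log K}+\frac{\sqrt K}{\varepsilon^2}\Big)$$
observations. The lower bound needs only one policy update, made between a randomized trial and a follow-up study. Up to logarithmic factors, it also holds when the environments never share data. The upper bound is attained by a test that has finite-sample level under arbitrary adaptive policies with overlap.

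## 1 Introduction

Saengkyongam et al. (2023) call a set $S$ of covariates *e-invariant* if the conditional average treatment effect (CATE) given $X^S$ is the same in all environments. They show that policies built on such sets generalize, and they find the sets by hypothesis tests. In these tests, the training policy may be given or estimated, but it may not depend on earlier observations. They leave adaptively collected data open. They also point out that digital health interventions are developed in a series of trials, each designed with data from the previous one.

Sample splitting can handle an unknown policy, and martingale arguments can handle an adaptive one. One might therefore expect that a test can handle both at little cost. We show that it cannot.

An example illustrates the difficulty. There are two studies, and the covariates divide the population into many small strata. Let $\xi_{e,j}$ be the $j$th treated outcome minus the $j$th control outcome in a given stratum of study $e$. Then
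$$F=(\xi_{1,1}-\xi_{2,1})(\xi_{1,2}-\xi_{2,2})\tag{1}$$
is unbiased for the squared difference of the two CATEs. It can be computed only in strata where each study has used each treatment twice. Under fixed policies, known or not, this selection is independent of the outcomes. Summing (1) over the selected strata therefore gives a valid test.

Now let all outcomes be fair coin flips, so that e-invariance holds. Suppose that the second study follows up on the first. It treats with probability $1/2$ in strata where $\xi_{1,1}\xi_{1,2}=1$ and with probability $1/10$ elsewhere. Strata of the first kind are selected more often, and the sum acquires a positive mean. Our results show that no other statistic can avoid this problem and keep a comparable power.

The main contributions of this paper are the following.

1. **A lower bound for one update.** In Section 3.1, the first environment is a randomized trial and the second uses a single policy computed from that trial. Every test then needs order $K/(\varepsilon\log K)+\sqrt K/\varepsilon^2$ observations.
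2. **A lower bound without shared data.** In Section 3.2, the policy in each environment sees only that environment's history. The same bound holds up to a power of $\log K$.
3. **A matching test.** In Section 4, we construct a test that attains the first bound under arbitrary adaptive policies with overlap. Thus, in the minimax sense, one unlogged update is as costly as unrestricted adaptivity.

For a small fixed $\varepsilon$, and with $S$ the full covariate set, the sample sizes compare as follows.

| | Probabilities logged | Probabilities unknown |
|---|---|---|
| Fixed policies | $O(K^{6/7})$ | $O(K^{14/15})$ |
| Adaptive policies | $O(K^{6/7})$ | $\Theta(K/\log K)$ |

### 1.1 Further Related Work

The closest result is by Canonne et al. (2018). They show that, for independent observations and fixed $\varepsilon$, testing conditional independence of two binary variables given $K$ strata takes $\Theta(K^{6/7})$ observations. The three polynomial entries of the table are adaptations of their method, and we include them only as benchmarks. Shah and Peters (2020) prove hardness for continuous conditioning variables. Zeng et al. (2024) give lower bounds for estimating average effects with many strata, and Armendariz and Huber (2026) test equality of CATEs across studies. These works all assume independent observations.

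Selection bias in bandit data is studied by Nie et al. (2018) and Shin et al. (2020). The corrections of Hadad et al. (2021), Zhang et al. (2021) and Saco (2026) use the assignment probabilities. Our lower bounds quantify what these probabilities are worth. We know of no earlier result that determines the sample complexity of invariance testing from adaptive data without them.

The order $K/\log K$ is familiar from estimating support size and entropy (Valiant and Valiant, 2011; Wu and Yang, 2019). From that literature we borrow Poisson moment matching, Chebyshev extrapolation and alternating weights on counts (see also Orlitsky et al., 2016). The new step is to show that adaptive policies let invariant models imitate non-invariant ones.

## 2 Testing e-invariance

### 2.1 Adaptive data from two environments

We use the model of Saengkyongam et al. (2023), with policies that may depend on the history.

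**Setting 1.** There are two environments $e\in\{1,2\}$, a treatment $T\in\{0,1\}$ and an outcome $Y\in[0,1]$. The covariates are $X=(V,Z)$. Here $V=X^S\in\{1,\dots,K\}$ is the *stratum*, $K\ge2$, and $Z\in\{1,\dots,M\}$ collects the covariates outside $S$. The observed labels $e_1,\dots,e_{2n}$ form a deterministic sequence that contains each environment $n$ times. For $i=1,\dots,2n$:

1. $X_i$ is drawn from $\mathbb P^{e_i}_X$, independently of the past.
2. $T_i$ is drawn from $\pi_i(\cdot\mid X_i,H_i)$, where $H_i$ contains all earlier observations.
3. $Y_i$ is drawn from a distribution that depends only on $(e_i,X_i,T_i)$, with mean $\mu_{e_i}(V_i,Z_i,T_i)$.

Unobserved covariates are integrated out in step 3. With $q_e(x)=\mathbb P^e(V=x)$ and $p_e(z\mid x)=\mathbb P^e(Z=z\mid V=x)$, the CATE is
$$\tau^S_e(x)=\sum_z p_e(z\mid x)\{\mu_e(x,z,1)-\mu_e(x,z,0)\}.$$
We measure violations of e-invariance by
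$$\rho=\sum_x\frac{q_1(x)+q_2(x)}2\,|\Delta(x)|,\qquad \Delta=\tau_1^S-\tau_2^S .$$

**Assumption 1 (Overlap).** For a known $\eta\in(0,1/2)$ with $\eta\le 1/M$, all treatment probabilities lie in $[\eta,1-\eta]$. Moreover, $q_e(x)>0$, $\eta\le q_1(x)/q_2(x)\le1/\eta$ and $p_e(z\mid x)\ge\eta$ for all $e,x,z$.

**Notation.** We assume Setting 1 and Assumption 1 throughout and fix a level $\alpha\in(0,1/4]$. The constants $c,C>0$ may change between lines. All constants depend only on $(M,\eta,\alpha)$ unless stated otherwise. For a signed measure, $\|\cdot\|$ denotes its total absolute mass.

### 2.2 Designs and sample complexity

**Definition 2 (Designs).** We consider five classes of designs. Except in the first, a test sees only $(e_i,X_i,T_i,Y_i)_{i\le 2n}$ and does not know the maps $\pi_i$.

- *Logged:* the policies are arbitrary, and $\pi_i(T_i\mid X_i,H_i)$ is recorded.
- *Fixed:* each environment has one policy, which ignores the history.
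- *Warm:* environment 1 comes first and treats with probability $1/2$. Environment 2 then uses one policy throughout, which is a function of the data from environment 1.
- *Separate:* environment 1 treats with probability $1/2$. The policies in environment 2 depend only on the history of environment 2.
- *Adaptive:* the policies are arbitrary.

**Definition 3 (Sample complexity).** For a class $\mathcal D$, let $n^*_{\mathcal D}(K,\varepsilon)$ be the smallest $n$ for which some possibly randomized test has the following two properties uniformly over $\mathcal D$. It rejects with probability at most $\alpha$ if $\rho=0$, and with probability at least $1-\alpha$ if $\rho\ge\varepsilon$.

Neither adaptivity nor an unknown policy, on its own, prevents a polynomial saving over $K$.

**Proposition 4 (Benchmarks).** For fixed $\varepsilon>0$,
$$n^*_{\rm logged}=O(K^{6/7})\qquad\text{and}\qquad n^*_{\rm fixed}=O(K^{1-1/(16M+7)}).$$
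If $M=1$, then $n^*_{\rm fixed}=O(K^{14/15})$.

*Proof.* See Appendix A.1.

## 3 Lower bounds for unlogged adaptivity

### 3.1 One warm start

**Theorem 5 (One update).** There are $c,\varepsilon_0>0$ such that, for all $K\ge2$ and $0<\varepsilon\le\varepsilon_0$,
$$n^*_{\rm warm}(K,\varepsilon)\ge c\Big(\frac K{\varepsilon\log K}+\frac{\sqrt K}{\varepsilon^2}\Big).$$
This holds even if the level is required only when the two environments have identical covariate distributions and identical outcome mechanisms.

*Proof.* See Appendix A.3.

By the last sentence, the bound also applies to tests of full invariance. The alternatives behind the first term matter for policy learning, because the optimal treatment is reversed between the environments on a fraction of at least $2\varepsilon$ of the population.

The proof starts from an identity. In one stratum, let outcomes be binary, with mean $1/2$ under control and $1/2\pm1/4$ under treatment. Let $P^\pm_b(h)$ be the probability of a sequence $h$ of treatment–outcome pairs when each unit is treated with probability $b$. If nobody is treated, the sign is invisible, so $P_0^+=P_0^-$. With $\ell=P^-_{1/2}/P^+_{1/2}$, this gives
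$$P^-_{1/2}(h_1)P^+_{1/2}(h_2)=P^-_{1/2}(h_1)P^-_0(h_2)+\ell(h_1)P^+_{1/2}(h_1)\big[P^+_{1/2}(h_2)-P^+_0(h_2)\big].\tag{2}$$
On the left, the effect changes sign between the environments. Each product on the right has the same sign in both, and a policy that has seen $h_1$ can account for the factor $\ell(h_1)$.

The right side is not yet a valid model. It has negative and unbounded weights, and $b=0$ violates overlap. For strata with at most $k$ observations, we repair these defects at a cost exponential in $k$. We offset this cost by placing the imitating strata at higher frequencies, and we hide the change in frequency by moment matching.

### 3.2 Environments that do not share data

In mobile health, each user may be an environment with their own bandit algorithm. Identity (2) is then unavailable, since no policy sees another environment's data. The polynomial saving is still lost.

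**Theorem 6 (No shared data).** There are $c,\varepsilon_0,\gamma>0$ such that, for all $K\ge2$ and $0<\varepsilon\le\varepsilon_0$,
$$n^*_{\rm separate}(K,\varepsilon)\ge c\Big(\frac K{\varepsilon(\log K)^{\gamma}}+\frac{\sqrt K}{\varepsilon^2}\Big).$$
This holds for every order of the labels, even if the level is required only when $\tau^S_1\equiv\tau^S_2\equiv0$.

*Proof.* See Appendix A.4.

The mechanism differs from that of Theorem 5. Here the alternative contains additional strata with small effects, and their contribution to the data cancels that of the strata with large effects.

## 4 A test that attains the bound

Call $(e,x,z,t)$ a *cell*. Let $z$ be the value of $Z$ in the $j$th observation from environment $e$ and stratum $x$. Define the contrast $\xi_{e,x,j}$ as the $j$th outcome in cell $(e,x,z,1)$ minus the $j$th outcome in cell $(e,x,z,0)$. It is *available* once all $2M$ cells belonging to $(e,x)$ have $j$ observations.

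In frequent strata, many contrasts are available under any policy. There we use a statistic of the form
$$U=\sum_{x:B_x\ge2}\frac1{B_x}\sum_{j\ne j'\le B_x}\zeta_{x,j}\zeta_{x,j'}.\tag{3}$$
Among the rare strata, we use only those that happen to be visited at least $r$ times. A policy can influence their selection only with probability exponentially small in $r$. We reweight these strata using covariates that arrive *later*, so that the policy cannot react to the weights.

**Segments.** Let $m=\lfloor n/4\rfloor$, and number the environments so that environment 1 reaches its $2m$th observation first. Let $I_1$ and $I_1'$ be its first and second blocks of $m$ observations. Let $I_2$ be the first $2m$ observations of environment 2, and $I_2'$ the remaining ones. For $j=1,2$, put $\hat\xi_{e,x,j}=\xi_{e,x,j}$ if $\xi_{e,x,2}$ is available at the end of $I_e$, and $\hat\xi_{e,x,j}=0$ otherwise. Define
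$$F_x=(\hat\xi_{1,x,1}-\hat\xi_{2,x,1})(\hat\xi_{1,x,2}-\hat\xi_{2,x,2}).$$

**Weights.** For a positive integer $r\le(\log K)^{1/4}$, set
$$D=\lfloor r^{-4}\log K\rfloor,\qquad s=\frac n{50r^3},\qquad u(N)=(-1)^N\binom DN .$$
Cut consecutive batches with independent $\mathrm{Poisson}(s)$ sizes from the segments: $r$ from $I_1$, $r^2$ from $I_1'$ and $r^3$ from $I_2$. Give each of them its own two further batches from $I_2'$. If stratum $x$ occurs $N$ times in a batch and $N',N''$ times in its two partners, the batch yields the factor
$$G=N\hat\phi,\qquad \hat\phi=\frac{1-u(N'+1)}{N'+1}\,\{1+u(N'')\}.$$
Write $G_j$, $G'_{j,i}$ and $G''_j$ for the factors from $I_1$, $I_1'$ and $I_2$. Define
$$W_x=\prod_{j=1}^r\Big(\eta G_j\sum_{l=0}^{r-1}\prod_{i=1}^l(1-\eta G'_{j,i})\Big)\prod_{j=1}^{r^3}G''_j,\qquad \hat\theta_r=\frac1K\sum_xW_xF_x.\tag{4}$$
The variable $\hat\phi$ estimates a reciprocal frequency, and the inner sum corrects for covariate shift.

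**Algorithm 1 (Adaptive e-invariance test).** Let $\kappa=\eta^2/8$, and let $C_1$ and $r_0$ be sufficiently large constants.

1. Let $n_x$ be the smaller of the two environments' counts in stratum $x$. Set $B_x=\lfloor\eta^2n_x/2\rfloor$ if $n_x\ge C_1\log K$, and $B_x=0$ otherwise. Put $\zeta_{x,j}=(\xi_{1,x,j}-\xi_{2,x,j})/2$. Reject if all contrasts in (3) are available and $U>\sqrt{4K/\alpha}$.
2. Reject if, for some integer $r_0\le r\le(\log K)^{1/4}$, the batches fit into their segments and $\hat\theta_r>\exp(-\kappa r/2)$.
3. Otherwise, do not reject.

**Theorem 7 (Level and power).** For every adaptive design and every $n$, Algorithm 1 has level $\alpha$. For $0<\varepsilon\le1$, it rejects with probability at least $1-\alpha$ whenever $\rho\ge\varepsilon$ and
$$n\ge C\Big(\frac K{\varepsilon\log K}+\frac{\sqrt K}{\varepsilon^2}\Big).$$

*Proof.* See Appendix A.5.

Since warm designs are adaptive, Theorems 5 and 7 determine the sample complexity.

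**Corollary 8.** Uniformly in $K\ge2$ and $0<\varepsilon\le\varepsilon_0$,
$$n^*_{\rm warm}(K,\varepsilon)\asymp n^*_{\rm adaptive}(K,\varepsilon)\asymp\frac K{\varepsilon\log K}+\frac{\sqrt K}{\varepsilon^2}.$$

## 5 Conclusion and future work

E-invariance can be tested from adaptively collected data, but the cost depends on whether the assignment probabilities were kept. For small fixed $\varepsilon$, losing them increases the required sample size by a factor of order at least $K^{1/7}/\log K$. No method of estimating them, doubly robust or otherwise, can close this gap uniformly over our model. If the assignment algorithm itself is known, the probabilities can be recomputed and the gap disappears.

Several questions remain. For separate designs, we have not determined the power of the logarithm. The constants in Algorithm 1 are large, so it establishes the rate without being ready for practical use. Finally, we keep $M$ fixed and do not allow treatments to affect later covariates.

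## References

- Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.
- Armendariz, A. and Huber, M. (2026). Testing effect homogeneity and confounding in high-dimensional experimental and observational studies. arXiv:2602.19703.
- Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*.
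- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Saco, G. (2026). Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.
- Saengkyongam, S., Pfister, N., Klasnja, P., Murphy, S. and Peters, J. (2023). Effect-invariant mechanisms for policy generalization. arXiv:2306.10983.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*.
- Shin, J., Ramdas, A. and Rinaldo, A. (2020). On conditional versus marginal bias in multi-armed bandits. *ICML*.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
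- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhang, K., Janson, L. and Murphy, S. (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS*.

## A Proofs

### A.1 Proof of Proposition 4

**Lemma 9.** Let the $B_x$ be fixed, with $B_x\ge2$ for at most $H$ strata, where $H\ge1$. Let the $\zeta_{x,j}\in[-1,1]$ be independent with means $\vartheta_x$, and put $\bar U=\sum_x(B_x-1)_+\vartheta_x^2$. The event $U>\sqrt{4H/\alpha}$ has probability at most $\alpha/2$ if $\bar U=0$, and at least $1-\alpha/4$ if $\bar U\ge C\sqrt H$.

*Proof.* Center the variables in a stratum with $B\ge2$. The linear and quadratic parts of $\sum_{j\ne j'}\zeta_j\zeta_{j'}$ are uncorrelated. Their variances are at most $4B(B-1)^2\vartheta^2$ and $2B(B-1)$. Hence $\mathbb EU=\bar U$ and $\operatorname{Var}U\le4\bar U+2H$. Chebyshev's inequality gives both claims. ∎

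Use the first $\mathrm{Poisson}(n/2)$ observations of each environment. Do not reject if either number exceeds $n$, which has probability at most $2\exp(-cn)$. We divide each stratum into $g$ groups and let $B_x$ be the smallest group size.

*Logged designs.* The groups are the two environments, so $g=2$. Let
$$O_i=\frac{\eta(2T_i-1)Y_i}{\pi_i(T_i\mid X_i,H_i)}\in[-1,1].$$
Round $O_i$ at random to $\pm1$, preserving its mean, as in Agrawal and Goyal (2012). Given all the strata and the past, the rounded variable has mean $\eta\tau^S_{e_i}(V_i)$. Since it is binary, the rounded variables are independent given the strata. Let $\zeta_{x,j}$ be half the difference between the $j$th variables of the two groups.

*Fixed designs.* Mark each observation by a fair coin. In each environment, the marked observations form one group, and the others are grouped by $(z,t)$. Thus $g=4M+2$. Take $z$ from the $j$th marked observation, and subtract the $j$th outcome of group $(z,0)$ from that of group $(z,1)$. Let $\zeta_{x,j}$ be half the difference of this quantity between the environments. If $M=1$, no marking is needed and $g=4$.

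In both cases, the group sizes are independent Poisson variables with means at least $c\lambda_x$, where $\lambda_x=nq_2(x)$. Given the sizes, the $\zeta_{x,j}$ are independent, with mean a fixed positive multiple of $\Delta(x)$. We apply Lemma 9 with $H=n$.

Split each group size into $\lceil\lambda_x\rceil$ i.i.d. Poisson parts. Let $J_{x,l}$ indicate that the $l$th parts of all $g$ groups are at least 2. Then $\bar U\ge\sum_{x,l}J_{x,l}\vartheta_x^2$. This is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean. If $\rho\ge\varepsilon$, its mean is at least
$$c\sum_x\min(\lambda_x,\lambda_x^{2g})\Delta(x)^2\ge c\min\{n\varepsilon^2,\;K(n\varepsilon/K)^{2g}\}.$$
To see the inequality, note that $\sum_x\lambda_x|\Delta(x)|\ge\eta n\varepsilon$. If strata with $\lambda_x>1$ carry half of this sum, apply Cauchy–Schwarz. Otherwise apply Jensen's inequality to $(\lambda_x|\Delta(x)|)^{2g}$ over the other strata.

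The right side exceeds any given multiple of $\sqrt n$ once $n\ge C_\varepsilon K^{1-1/(4g-1)}$. Chebyshev's inequality and Lemma 9 finish the proof. ∎

### A.2 Tools for the lower bounds

In all constructions, outcomes are binary and $q_1=q_2$. The variable $Z$ is uniform, independent of $V$, and ignored by outcomes and policies.

**Lemma 10.** For $\varepsilon\le1/2$, order $\sqrt K/\varepsilon^2$ observations are necessary even if all treatment probabilities equal $1/2$.

*Proof.* We follow Paninski (2008). Let $V$ be uniform, and let all outcome means be $1/2$ under the null. Under the alternative, change the treated mean in environment 2 to $1/2+\varepsilon s_x$, with independent uniform signs $s_x$. Then $\rho=\varepsilon$. With $s'$ an independent copy of the signs, the $\chi^2$-divergence of this mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{2\varepsilon^2}K\sum_xs_xs_x'\Big)^n\le\exp(2n^2\varepsilon^4/K).$$
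For $n\le c\sqrt K/\varepsilon^2$, the total variation distance is therefore below $1/2$. ∎

This gives the second terms in Theorems 5 and 6. It also proves both theorems for bounded $K$, so we may assume that $K$ is large.

The *record* $h$ of a stratum is the ordered list of its triples $(e,t,y)$, and $|h|$ is its length. A *type* $\omega$ specifies the stratum's four outcome means and a rule that computes treatment probabilities from the current label and the stratum's earlier record. Let $P_\omega(h)$ be the probability of the treatments and outcomes in $h$, given its labels. For a signed measure $\sigma$, write $P_\sigma=\int P_\omega\,d\sigma$.

Fix a design class and an order of the labels, and extend the order beyond $2n$ by the label 2. We consider only the types and records that these permit. Some e-invariant types are designated as *null*. Set $L=\lceil\log_2K\rceil+10$.

**Lemma 11.** Let $\omega^*$ be a type with $|\Delta|\ge1/4$, let $0<\lambda_0\le L/11$, and let $A_0\ge1$. Suppose that a finitely supported signed measure $\Sigma$ on pairs $(\lambda,\omega)$, with $0<\lambda\le L/11$, satisfies:

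- (a) its positive part contains only null types;
- (b) $\|\Sigma\|\le A_0$ and $\int\lambda\,d|\Sigma|\le A_0\lambda_0$;
- (c) $\int\lambda^jP_\omega(h)\,d\Sigma=\lambda_0^jP_{\omega^*}(h)$ whenever $|h|\le j\le L$.

Let $K$ and $K\lambda_0$ be large in terms of $A_0$, and let $\varepsilon\le1/(1280A_0^2)$. If a test has level $\alpha$ whenever all types are null and power $1-\alpha$ whenever $\rho\ge\varepsilon$, then
$$n>\bar n:=\frac{K\lambda_0}{128A_0\varepsilon}.$$

*Proof.* **Part 1: Priors.** By (c) with $j=0$, we have $\|\Sigma^+\|=1+\|\Sigma^-\|$. Hence
$$\Pi_0=\frac{\Sigma^+}{\|\Sigma^+\|},\qquad\Pi_1=\frac{\delta_{(\lambda_0,\omega^*)}+\Sigma^-}{\|\Sigma^+\|}$$
are probability measures. Under prior $i$, draw $(\lambda_x,\omega_x)$ independently from $\Pi_i$ for $x<K$. Give stratum $K$ a fixed null type and $\lambda_K=4\bar n$. Let $q_1(x)=q_2(x)\propto\lambda_x$.

Under prior 0, all types are null. Under prior 1, the following holds with probability at least $0.9$, by Chebyshev's and Markov's inequalities. At least $K/(4A_0)$ strata receive $(\lambda_0,\omega^*)$, and $\sum_{x<K}\lambda_x\le40A_0K\lambda_0$. On this event,
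$$\rho\ge\frac{K\lambda_0/(16A_0)}{4\bar n+40A_0K\lambda_0}\ge\varepsilon .$$

**Part 2: Indistinguishability.** Run the experiment for $N\sim\mathrm{Poisson}(\sum_x\lambda_x)$ steps. Under prior $i$, a given data sequence with records $h_1,\dots,h_K$ has probability
$$\frac{\prod_x|h_x|!}{N!}\,Q(h_K)\prod_{x<K}Q_i(h_x),\qquad Q_i(h)=\int\frac{\exp(-\lambda)\lambda^{|h|}}{|h|!}P_\omega(h)\,d\Pi_i,$$
where the factor $Q$ is common to both priors.

Let $d(k)$ be the maximum, over permitted label patterns of length $k$, of $\sum_h|Q_0(h)-Q_1(h)|$, where the sum runs over records with that pattern. Expand $\exp(-\lambda)$ in a power series. By (c), all terms of total degree at most $L$ in $\lambda$ cancel. Since $\sum_hP_\omega(h)=1$ for each pattern,
$$\sum_kd(k)\le2\sum_{j>L}\sum_{k\le j}\frac{(L/11)^j}{k!(j-k)!}=2\sum_{j>L}\frac{(2L/11)^j}{j!}\le2^{1-L}.$$

Now change the prior in one stratum $x$ at a time. Fix the sequence of strata, which fixes all label patterns, and sum the absolute change over treatments and outcomes. Stratum $x$ contributes at most $d(|h_x|)$, and every other stratum contributes the probability of its count. Summing over sequences with the same counts cancels the multinomial factor. Each change therefore moves the distribution by at most $\sum_kd(k)$ in $\ell_1$. The total distance is at most $K2^{1-L}\le2^{-9}$.

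**Part 3: Conclusion.** Suppose that $n\le\bar n$. Apply the test to the first $2n$ observations, and do not reject if $N<2n$. Given the parameters, $N$ is independent of the data stream, and $N\ge2n$ with probability at least $0.9$. The rejection probability is at most $1/4$ under prior 0 and at least $0.9^2\cdot3/4$ under prior 1. This contradicts Part 2. ∎

### A.3 Proof of Theorem 5

We use a standard extrapolation bound. For $v_0<v_1<v_2$ and $k\ge1$, there is a signed measure $\nu$ on $k+1$ points of $[v_1,v_2]$ with
$$\int f\,d\nu=f(v_0)\ \text{ for all polynomials of degree}\le k,\qquad\|\nu\|\le\exp\Big(2k\sqrt{\tfrac{v_1-v_0}{v_2-v_1}}\Big).\tag{5}$$
Indeed, interpolate at the extrema of the Chebyshev polynomial $\mathrm T_k$, rescaled to $[v_1,v_2]$. The Lagrange weights at $v_0$ alternate in sign, so $\|\nu\|=\mathrm T_k(1+y)$ with $y=2(v_1-v_0)/(v_2-v_1)$. Finally, $\mathrm T_k(1+y)\le\exp(k\sqrt{2y})$.

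**Part 1: Imitating short records.** In a warm design, a record splits as $h=(h_1,h_2)$ by environment. The null types are $(\pm,f)$, where $f$ maps $h_1$ into $[\eta,1-\eta]$ and
$$P_{(\pm,f)}(h)=P^\pm_{1/2}(h_1)P^\pm_{f(h_1)}(h_2).$$
These have the same outcome mechanism in both environments. Let $\omega^*$ be the type on the left of (2), for which $|\Delta|=1/2$.

For $k\ge1$, (5) gives a measure $\iota_k$ on $[\eta,1-\eta]$ that evaluates polynomials of degree at most $k$ at 0, with $\|\iota_k\|\le C^k$. Let $f_{b,g}(h_1)$ equal $1/2$ if $h_1=g$ and $b$ otherwise, and write $b$ for the constant rule. Define
$$\sigma_k=\int\Big\{\delta_{(-,b)}+\sum_{|g|\le k}\ell(g)\big(\delta_{(+,f_{b,g})}-\delta_{(+,b)}\big)\Big\}\,d\iota_k(b).$$
For $|h|\le k$, only $g=h_1$ contributes to $P_{\sigma_k}(h)$. Thus
$$P_{\sigma_k}(h)=\int\Big\{P^-_{1/2}(h_1)P^-_b(h_2)+\ell(h_1)P^+_{1/2}(h_1)\big[P^+_{1/2}(h_2)-P^+_b(h_2)\big]\Big\}\,d\iota_k(b).$$
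The integrand is a polynomial of degree at most $k$ in $b$. By (2),
$$P_{\sigma_k}(h)=P_{\omega^*}(h)\qquad\text{for }|h|\le k.\tag{6}$$
There are $4^j$ sequences $g$ of length $j$, each with $\ell(g)\le3^j$. Hence $\|\sigma_k\|\le A^k$ for a constant $A\ge1$. Let $\sigma_0$ be a point mass at a null type, so that (6) also holds for $k=0$.

**Part 2: Removing the exponential cost.** Set
$$a=2A,\qquad\Lambda=L/11,\qquad\lambda_0=\frac{\Lambda}{a(L^2+1)}.$$
By (5), some $\nu$ on $[a\lambda_0,\Lambda]$ with $\|\nu\|\le8$ evaluates polynomials of degree at most $L$ at $\lambda_0$. Define
$$\Sigma=\delta_{\lambda_0}\otimes\sigma_0+\sum_{k=1}^L\big[(\lambda_0/\lambda)^k\,\nu(d\lambda)\big]\otimes(\sigma_k-\sigma_{k-1}).$$
All its types are null, which gives (a) of Lemma 11. Since $\lambda_0/\lambda\le1/a$ on the support of $\nu$,
$$\|\Sigma\|\le1+16\sum_{k\ge1}(A/a)^k=17,\qquad\int\lambda\,d|\Sigma|\le(1+16a)\lambda_0 .$$
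This gives (b).

For (c), let $|h|\le j\le L$. Terms with $k>|h|$ vanish by (6). For $k\le|h|$, the function $\lambda^{j-k}$ is a polynomial of degree at most $L$, so $\int\lambda^j(\lambda_0/\lambda)^k\,d\nu=\lambda_0^j$. The sum therefore telescopes:
$$\int\lambda^jP_\omega(h)\,d\Sigma=\lambda_0^jP_{\sigma_{|h|}}(h)=\lambda_0^jP_{\omega^*}(h).$$
Since $\lambda_0\asymp1/\log K$, Lemmas 10 and 11 prove the theorem. ∎

### A.4 Proof of Theorem 6

Let both outcome means in environment 1 be $1/2$. Each observation from that environment multiplies $P_\omega(h)$ by $1/4$, whatever the type. It therefore suffices to verify Lemma 11(c) for records from environment 2.

A type is now $(\mu,\delta,f)$, with outcome means $\mu$ and $\mu+\delta$ in environment 2 and rule $f$. It is null if $\delta=0$. Let $\omega^*=(1/2,1/4,1/2)$. Call a signed measure *admissible* if it gives nonpositive weight to every atom with a non-null type. Sums of admissible measures are admissible.

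Call a function $R$ on records of length at most $k$ *consistent* if $R(h)=\sum_{t,y}R(h,(t,y))$ for $|h|<k$. Every $P_\omega$ is consistent, and so is its derivative $\dot P_\omega$ with respect to $\delta$.

**Lemma 12.** There is a constant $A\ge1$ such that, for all $k\ge1$, every consistent $R$ equals $P_\sigma$ on records of length at most $k$, for a finitely supported admissible $\sigma$ with $\|\sigma\|\le A^k\|R\|_\infty$.

*Proof.* For a record $g$ with $|g|<k$, let $f_g$ equal $1-\eta$ at $g$ and $1/2$ at every other record. Define
$$E_{g,\mu,\delta}=\frac{P_{(\mu,\delta,f_g)}-P_{(\mu,\delta,1/2)}}{(1/2-\eta)\,P_{(\mu,\delta,1/2)}(g)}.$$
This function vanishes except on records $(g,(t,y),h')$. There it equals
$$(2t-1)(\mu+t\delta)^y(1-\mu-t\delta)^{1-y}\,P_{(\mu,\delta,1/2)}(h').$$
Attach to $g$ the three functions
$$E_{g,1/2,0},\qquad E_{g,3/4,0},\qquad\partial_\delta E_{g,1/2,\delta}\big|_{\delta=0}.$$
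They are consistent. They are bounded by 2, because $|\dot P_{(1/2,0,1/2)}(h')|\le|h'|2^{-|h'|}$. For empty $h'$, they span the same space as $2t-1$, $(2t-1)(2y-1)$ and $t(2y-1)$. This is the space of all functions of $(t,y)$ that sum to zero.

Subtract $R(\emptyset)P_{(1/2,0,1/2)}$ from $R$, and then proceed by length. Suppose that the remainder vanishes on all records of length at most $i<k$. For each $g$ of length $i$, its values at the four extensions of $g$ sum to zero. We cancel them with the three functions attached to $g$. Functions attached to different $g$ of length $i$ have disjoint supports, so this round increases the supremum norm by at most a constant factor. After $k$ rounds the remainder is zero, and the absolute coefficients used sum to at most $C^k\|R\|_\infty$.

For $\mu\in\{1/2,3/4\}$, we have $P_{(\mu,0,1/2)}(g)\ge8^{-k}$. The definition of $E$ and the quotient rule thus give
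$$R=\sum_\omega(c_\omega P_\omega+d_\omega\dot P_\omega),\qquad\sum_\omega(|c_\omega|+|d_\omega|)\le B^k\|R\|_\infty,$$
for a constant $B\ge1$. The sum runs over a finite set of null types that depends only on $k$.

Put $\delta_k=1/(4k^2B^k)$. Let $\omega'$ be $\omega$ with its effect changed to $-\delta_k\operatorname{sign}(d_\omega)$. Replace $d_\omega\dot P_\omega$ by $|d_\omega|(P_\omega-P_{\omega'})/\delta_k$. Non-null types receive only negative weights, so the resulting measure is admissible. Its norm is at most $C^k\|R\|_\infty$.

Since $|\partial_\delta^2P_\omega|\le k^2$, the replacement leaves a consistent error of norm at most $\|R\|_\infty/8$. Repeat the construction on this error and sum the geometric series. Every repetition uses the same finite set of types. ∎

We now build $\Sigma$ in stages. Let $a=(88A)^2$, let $s^*$ be the first integer with $2^{s^*}>L$, and put $\lambda_0=a^{-s^*}$ and $\Lambda_s=a^s\lambda_0$. We claim that for each $0\le s\le s^*$ there is an admissible $\Sigma_s$ with norm at most 2, supported on $\lambda\le\Lambda_s$, that satisfies (c) for $|h|\le j<2^s$.

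For $s=0$, take a point mass at $\lambda_0$ and a null type. For $s\ge1$, put $k=2^s$. On records of length at most $k$, define $b_j=0$ for $0\le j<k/2$, and
$$b_j=\Lambda_s^{-j}\Big(\lambda_0^jP_{\omega^*}-\int\lambda^jP_\omega\,d\Sigma_{s-1}\Big)\qquad\text{for }k/2\le j<k.$$
These functions are consistent, and $\|b_j\|_\infty\le3a^{-k/2}$.

Let $\sum_jc_{ij}v^j$ be the $i$th Lagrange polynomial for the nodes $1/k,\dots,k/k$. Then
$$\sum_j|c_{ij}|\le\frac{(2k)^{k-1}}{(i-1)!(k-i)!}\le11^k .$$
The functions $R_i=\sum_jc_{ij}b_j$ satisfy $\sum_i(i/k)^jR_i=b_j$ for all $j<k$. Represent each $R_i$ by an admissible $\sigma^{(i)}$ using Lemma 12, and set
$$\Sigma_s=\Sigma_{s-1}+\sum_{i=1}^k\delta_{i\Lambda_s/k}\otimes\sigma^{(i)}.$$
The added measure leaves the orders $j<k/2$ unchanged and corrects the orders $k/2\le j<k$. Its norm is at most
$$3k(11A)^ka^{-k/2}\le3\cdot4^{-2^s}.$$
These bounds sum to less than 1, which proves the claim.

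The measure $\Sigma=\Sigma_{s^*}$ is supported on $\lambda\le1\le L/11$, and
$$\int\lambda\,d|\Sigma|\le\lambda_0\Big(1+3\sum_{s\ge1}a^s4^{-2^s}\Big)\le C\lambda_0 .$$
Finally, $\lambda_0\ge(2L)^{-\gamma}$ with $\gamma=\log_2a$. Lemmas 10 and 11 complete the proof. ∎

### A.5 Proof of Theorem 7

**Part 1: Representing the data.** We use the reward-stack construction (Lattimore and Szepesvári, 2020, Section 4.6). Draw the following in advance and independently:

- all strata $V_i$;
- an i.i.d. stack of $Z$-values for each $(e,x)$;
- an i.i.d. stack of outcomes for each cell;
- the uniform variables used to randomize the treatments.

Reading each stack in order produces the distribution of Setting 1. Every $\xi_{e,x,j}$ is now defined, whether or not it becomes available. These contrasts are mutually independent and independent of $(V_i)$. They lie in $[-1,1]$ and have means $\tau^S_e(x)$.

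Given all $V_i$ and the past, a visit to $(e,x)$ falls into any specified cell of $(e,x)$ with probability at least $\eta^2$. By binomial domination and Chernoff's bound, whenever $(e,x)$ is visited at least $k$ times,
$$\mathbb P\big(\text{some cell gets fewer than }\eta^2k/2\text{ of the first }k\text{ visits}\mid(V_i)\big)\le2M\exp(-\kappa k).\tag{7}$$

For the analysis, prolong each segment by fictitious independent strata, hidden from the policy, so that the batches always exist. All stratum counts in all batches are then independent Poisson variables. If the batches overrun $I_e$, redefine $\hat\xi_{e,x,j}=\xi_{e,x,j}$. Neither convention changes $\hat\theta_r$ when the batches fit.

**Part 2: The weights.** Fix $r\ge r_0$ and $x$, and put $\lambda=sq_2(x)$. For $N\sim\mathrm{Poisson}(\lambda)$, let $\psi=\mathbb Eu(N)$. This is $\exp(-\lambda)$ times the $D$th Laguerre polynomial at $\lambda$. Szegő (1975, Theorems 5.4 and 7.31.2) gives
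$$\psi=\mathbb E\,\mathrm J_0(2\sqrt{\Gamma\lambda}),\qquad|\mathrm J_0(y)|\le\min\{1,\sqrt{2/(\pi y)}\},$$
where $\mathrm J_0$ is the Bessel function and $\Gamma\sim\mathrm{Gamma}(D+1,1)$. Since $\mathbb E\Gamma^{-1}=1/D$, Jensen's inequality yields
$$\psi^2\le\min\{1,(D\lambda)^{-1/2}\}.$$

Because $1-u(0)=0$, shifting the Poisson sum shows that $\mathbb E\hat\phi=(1-\psi^2)/\lambda\ge0$. Hence the factors $G''_j$ have mean $\beta_2=1-\psi^2$. The variables $\eta G_j$ and $\eta G'_{j,i}$ have a common mean $\beta_1\in[\eta^2\beta_2,\beta_2]$. By independence,
$$w_x:=\mathbb EW_x=\{1-(1-\beta_1)^r\}^r\beta_2^{r^3}\in[0,1].$$

Put $t_r=r^{14}/\log K$, and suppose that $nq_2(x)\ge t_r$. For large $r_0$, we then have $D\lambda\ge r^7/100\ge16r^6$. This gives $\beta_2^{r^3}\ge3/4$ and $\beta_1\ge\eta^2/2$. Therefore
$$nq_2(x)\ge t_r\quad\Longrightarrow\quad w_x\ge\tfrac34\{1-r\exp(-\eta^2r/2)\}\ge\tfrac12.\tag{8}$$

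Next, $|u|\le2^D$ and $\mathbb E(N'+1)^{-2}\le\min(1,2/\lambda^2)$. Every batch count has mean at most $\lambda/\eta$. Every factor thus satisfies $\mathbb EG^2\le4\eta^{-2}(1+2^D)^4$. Independence and Minkowski's inequality give, for large $r_0$,
$$\mathbb EW_x^2\le C^{Dr^3}\le K^{(\log C)/r}\le\sqrt K.\tag{9}$$

**Part 3: The estimation error.** Let $\theta_r=K^{-1}\sum_xw_x\Delta(x)^2$. We show that
$$\mathbb E|\hat\theta_r-\theta_r|\le C\exp(-\kappa r),\tag{10}$$
with $C$ independent of $r_0$.

Obtain $W_x^{(1)}$ from $W_x$ by integrating out the counts from $I_2'$. Obtain $W_x^{(2)}$ by also integrating out those from $I_1'$. From (4),
$$\mathbb E|W_x^{(1)}|\le\Big(\sum_{l<r}2^l\Big)^r\le2^{r^2},\qquad W_x^{(2)}\ge0,\qquad\mathbb EW_x^{(2)}=w_x\le1 .$$
Obtain $F_x^{(1)}$ from $F_x$ by replacing $\hat\xi_{2,x,j}$ with $\xi_{2,x,j}$. Obtain $F_x^{(2)}$ by making this replacement in both environments. All three versions are bounded by 4 in absolute value. We pass along the chain
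$$WF\ \to\ W^{(1)}F\ \to\ W^{(1)}F^{(1)}\ \to\ W^{(2)}F^{(1)}\ \to\ W^{(2)}F^{(2)}\ \to\ w\Delta^2$$
and bound the $L^1$ change in the average over $x$ at each step.

*Steps 1, 3 and 5.* In each of these steps, the differences are centered and uncorrelated across $x$, for the following reasons.

- The segment $I_2'$ begins after the other three have ended. Its counts are independent of all $F_x$ and all other counts, jointly.
- The segment $I_1'$ begins after $I_1$ has ended. The $F_x^{(1)}$ depend only on the stacks, the history up to the end of $I_1$ and the batch sizes in $I_1$. The counts from $I_1'$ are therefore independent of all $F_x^{(1)}$ and the counts from $I_1$ and $I_2$, jointly.
- The products $W_x^{(2)}F_x^{(2)}$ are independent across $x$ and have means $w_x\Delta(x)^2$.

By (9), each difference has second moment at most $16\sqrt K$. Each of these steps thus costs at most $4K^{-1/4}\le4\exp(-r^4/4)$.

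*Step 2.* Condition on all strata and batch sizes, which determine $W_x^{(1)}$. If $I_2$ is overrun, then $F_x=F_x^{(1)}$. Otherwise, $W_x^{(1)}\ne0$ implies at least $r^3$ visits to $(2,x)$ within $I_2$. By (7), the cost is at most $16M\,2^{r^2}\exp(-\kappa r^3)$.

*Step 4.* The same argument applies to $I_1$, where $W_x^{(2)}\ne0$ implies at least $r$ visits. Since $W_x^{(2)}$ is nonnegative with mean at most 1, the cost is at most $16M\exp(-\kappa r)$.

Adding the five costs proves (10). By Markov's inequality and a union bound, for large $r_0$, with probability at least $1-\alpha/2$,
$$|\hat\theta_r-\theta_r|\le\exp(-\kappa r/2)\qquad\text{for all }r_0\le r\le(\log K)^{1/4}.\tag{11}$$

**Part 4: Level.** Under e-invariance, every $\theta_r$ is zero. By (11), step 2 of Algorithm 1 rejects with probability at most $\alpha/2$. For step 1, condition on $(V_i)$ and apply Lemma 9 with $H=K$ to the contrasts defined by the stacks. Requiring availability only shrinks the rejection event. The total level is at most $\alpha$.

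**Part 5: Power.** Call $x$ *rare* if $nq_2(x)<C_2\log K$, and *frequent* otherwise. The constant $C_2$ is chosen below. If $\rho\ge\varepsilon$, then $\sum_xnq_2(x)|\Delta(x)|\ge\eta n\varepsilon$.

Suppose first that $K$ is large. Then $t_r>C_2\log K$ for the largest permitted $r$. In each segment, the total batch size is Poisson with mean at most $6r^3s=0.12n$. Since $n\ge K/\log K$, all batches fit for all $r$ with probability at least $1-\alpha/2$.

Assume that they fit, that (11) holds and that step 2 does not reject. Then $\theta_r\le2\exp(-\kappa r/2)$ for all permitted $r$. By (8) and Cauchy–Schwarz,
$$\sum_{x:\,nq_2(x)\ge t_r}|\Delta(x)|\le2K\exp(-\kappa r/4).$$
Grouping the rare strata by the intervals $[0,t_{r_0})$ and $[t_r,t_{r+1})$ gives
$$\sum_{x\text{ rare}}nq_2(x)|\Delta(x)|\le2Kt_{r_0}+2K\sum_{r\ge r_0}t_{r+1}\exp(-\kappa r/4)\le\frac{C_3K}{\log K}.\tag{12}$$
Thus, if the left side of (12) exceeds $C_3K/\log K$, step 2 rejects with probability at least $1-\alpha$. For bounded $K$, the left side is at most $2C_2K\log K$, so this case does not occur once $C_3$ is large enough.

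It remains to treat the case in which the left side is at most $C_3K/\log K$. Since $n\ge CK/(\varepsilon\log K)$, the frequent strata then contribute at least $\eta n\varepsilon/2$ to $\sum_xnq_2(x)|\Delta(x)|$. By Cauchy–Schwarz,
$$\sum_{x\text{ frequent}}nq_2(x)\Delta(x)^2\ge\eta^2n\varepsilon^2/4 .$$

Choose $C_1$ large enough that $B_x-1\ge\eta^2n_x/4$ whenever $n_x\ge C_1\log K$, and that, by (7), all contrasts in step 1 are available with probability at least $1-\alpha/4$. Then choose $C_2$ large enough that, by Chernoff's bound, with probability at least $1-\alpha/4$,
$$n_x\ge\eta nq_2(x)/2\ge C_1\log K\qquad\text{for all frequent }x.$$
On the latter event, $\bar U\ge cn\varepsilon^2$. Since $n\ge C\sqrt K/\varepsilon^2$, Lemma 9 shows that $U$ exceeds its threshold with conditional probability at least $1-\alpha/4$. Step 1 therefore rejects with probability at least $1-\alpha$. ∎
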